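# Global convergence of the BFGS method with a residual line search for nonsymmetric strongly monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang proved the global convergence of a quasi-Newton method with a Jacobian-free nonmonotone line search under two hypotheses: the Jacobian is symmetric, bounded and uniformly positive definite, and every quasi-Newton direction is an inexact Newton direction. For the ordinary BFGS update we remove both the second hypothesis and the symmetry. To do so, we add a summable slack and an arbitrarily small quadratic term to the line search, and reduce its parameter when necessary. If the Jacobian is continuous, bounded and uniformly positive definite on an open convex set containing a suitable level set, then the method converges from every symmetric positive definite initial matrix, with residual $O(k^{-a})$ for some $a>0$. Convergence is R-superlinear if the Jacobian is symmetric at the solution, and Q-superlinear if it is also Hölder continuous there. For the line search without memory, a nonsymmetric linear system in two variables shows that a power rate is the most one can guarantee.

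**Keywords:** nonlinear equations; BFGS method; strongly monotone map; nonmonotone line search; global convergence

## 1 Introduction

We study the system

$$e(x)=0,\quad x\in\mathbb R^n, \tag{1.1}$$

where $e:\mathbb R^n\to\mathbb R^n$ is continuously differentiable and only its values are available. Put $p(x)=\frac12\|e(x)\|^2$ and $e_k=e(x_k)$. The BFGS method for (1.1) is

$$B_kd_k=-e_k,\qquad x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.3}$$

where $s_k=x_{k+1}-x_k$ and $y_k=e_{k+1}-e_k$. We first recall two rules for $\alpha_k$ that use no derivatives.

(i) Li and Fukushima [2] accept $\alpha$ when

$$p(x_k+\alpha d_k)\le(1+\epsilon_k)p(x_k)-\delta_1\|\alpha d_k\|^2-\delta_2\|\alpha e_k\|^2, \tag{1.4}$$

where $\delta_1,\delta_2>0$ and the numbers $\epsilon_k>0$ are summable.

(ii) Huang [1] uses the reference value $P_k=\max_{0\le j\le\min\{k,M\}}p(x_{k-j})$ of Grippo, Lampariello and Lucidi [3], and accepts $\alpha$ when

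$$p(x_k+\alpha d_k)\le P_k+\alpha\sigma e_k^Td_k. \tag{1.5}$$

The main result of [1], Theorem 3.1, asserts that (1.5) gives $e_k\to0$ under two hypotheses. The first is that $\nabla e$ is symmetric, bounded and uniformly positive definite on an open convex set containing the level set. The second, Assumption B of [1], follows [4, 5] and reads

$$\|(\nabla e(x_k)-B_k)d_k\|\le\epsilon_*\|e_k\|\quad\text{for all }k,\qquad \epsilon_*<1. \tag{1.6}$$

This condition makes $d_k$ a descent direction for $p$. It concerns the output of the algorithm, and the update (1.3) does not guarantee it. Moreover, several test problems in [1] have nonsymmetric Jacobians.

The closest results that avoid (1.6) use more information or a different iteration.

(i) If $e=\nabla f$ with $f$ strongly convex and the line search tests $f$, then BFGS converges globally by the work of Powell [6] and Byrd and Nocedal [7]. Explicit rates are given in [8, 9].

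(ii) For symmetric Jacobians, the methods of [2, 10] use additional evaluations of $e$ so that $B_k$ approximates $\nabla e(x_k)^2$.

(iii) For monotone maps, Zhou and Li [11] modify $y_k$ and add a hyperplane projection. Jiang and Mokhtari [12] use extragradient steps and an online learning update.

(iv) Griewank [13] and Li and Fukushima [14] globalize nonsymmetric rank-one updates of Broyden type.

Some of these methods cover equations that are not strongly monotone, but none is the iteration (1.2)–(1.3) with a residual line search. To our knowledge, its convergence under rules such as (1.4) and (1.5) had not been established without (1.6), even for symmetric Jacobians.

We analyze the following combination of (1.4) and (1.5):

$$p(x_k+\alpha d_k)\le(1+\epsilon_k)P_k+\alpha\sigma_ke_k^Td_k-\delta\sigma_k^2\|\alpha d_k\|^2. \tag{1.7}$$

Our standing hypothesis is the first hypothesis of [1] with symmetry deleted and with the level set enlarged to allow for the slack. The results are as follows.

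- With (1.7), the BFGS method converges globally and $\|e_k\|=O(k^{-a})$ for some $a>0$. Neither (1.6) nor Lipschitz continuity of $\nabla e$ is assumed (Theorem 3.1).
- If $\nabla e$ is symmetric, the method also converges with (1.4) (Corollary 3.1).
- With (1.7), symmetry at the solution alone gives R-superlinear convergence. Hölder continuity of $\nabla e$ there then gives Q-superlinear convergence (Theorem 3.2).
- For $M=0$ and small $\sigma_0$, there is a nonsymmetric linear example on which (1.6) fails at every iteration and the residual decays no faster than a power of $k$. With (1.4), the same construction gives nonconvergence (Theorem 4.1).

Section 2 states the algorithm, Section 3 proves the convergence results, Section 4 gives the example, and Section 5 concludes. Norms are Euclidean. We write $p_k=p(x_k)$, $u_k=s_k/\|s_k\|$ and $\gamma_k=y_k^Ts_k/\|s_k\|^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

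## 2 Algorithm

**Algorithm 1**

*Step 0:* Choose $x_0$, a symmetric positive definite $B_0$, an integer $M\ge0$, constants $r\in(0,1)$, $\sigma_0>0$, $\delta\in(0,1]$, and numbers $\epsilon_k>0$ with $Q=\prod_k(1+\epsilon_k)<\infty$. Set $k=0$.

*Step 1:* If $e_k=0$, stop. Otherwise solve $B_kd_k=-e_k$.

*Step 2:* Take for $\alpha_k$ the first of $1,r,r^2,\dots$ that satisfies (1.7).

*Step 3:* Set $x_{k+1}=x_k+\alpha_kd_k$.

*Step 4:* Compute $B_{k+1}$ from (1.3) and set $\sigma_{k+1}=\min\{\sigma_k,\gamma_k/3\}$.

*Step 5:* Increase $k$ by one and return to Step 1.

**Remark** (i) Once (1.6) is dropped, rule (1.5) must be relaxed. Take
$$e(x)=\mathrm{diag}(1,9)\,x,\qquad e_0=(3,1)^T,\qquad B_0=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$
Then $d_0=(-1,1)^T$ and $\nabla p(x_0)^Td_0=6$, so no $\alpha>0$ satisfies (1.5).

(ii) A restriction on $\sigma$ is needed even under the hypotheses of [1]. If $e(x)=\mu x$, $B_0=\mu I$ and $0<\mu\le\sigma$, then (1.5) at $k=0$ reads $\mu(1-\alpha/2)\ge\sigma$, which is impossible. Step 4 supplies the restriction without knowledge of $\mu$.

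## 3 Convergence analysis

Let $\Omega=\{x: p(x)\le Qp(x_0)\}$. The factor $Q$ can be chosen arbitrarily close to 1.

**Assumption A** There are an open convex set $\Omega_1\supset\Omega$ and constants $L\ge\mu>0$ such that
$$\|\nabla e(x)\|\le L,\qquad d^T\nabla e(x)d\ge\mu\|d\|^2\qquad(x\in\Omega_1,\ d\in\mathbb R^n).$$

Dividing $e$, $B_0$ and $\sigma_0$ by $L$ leaves the iterates unchanged, so we take $L=1$ in the proofs. For rule (1.4), we also divide $\delta_1$ by $L^2$. We suppose throughout that the algorithm does not stop.

**Lemma 3.1** *Let Assumption A hold. Then $\Omega$ is compact, and Algorithm 1 is well defined with either (1.7) or (1.4). All $x_k$ lie in $\Omega$, all $B_k$ are positive definite, and $\sigma_k$ decreases to a limit $\sigma_\infty>0$. Moreover,*

$$P_{k+1}\le(1+\epsilon_k)P_k,\qquad \gamma_k\ge\mu,\qquad \|y_k\|\le\|s_k\|, \tag{3.1}$$

$$\operatorname{tr}B_m+\sum_{k<m}\frac{\|B_ku_k\|^2}{u_k^TB_ku_k}\le\operatorname{tr}B_0+\frac m\mu. \tag{3.2}$$

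*Finally, there is $c_1>0$ such that, for every $m$, at least half of the indices $k<m$ satisfy $|e_k^Tu_k|\ge c_1\|e_k\|$.*

*Proof* On $\Omega_1$ we have $\|e(x)-e(x')\|\ge\mu\|x-x'\|$, so the closed set $\Omega$ is bounded.

Suppose that $B_k$ is positive definite. Then $e_k^Td_k<0$, and the positive slack makes Step 2 finite. The accepted point satisfies $p_{k+1}\le(1+\epsilon_k)P_k$ and hence lies in $\Omega$. Integrating $\nabla e$ along the step gives the rest of (3.1). Thus $B_{k+1}$ is positive definite and $\sigma_{k+1}\ge\min\{\sigma_0,\mu/3\}$. Taking traces in (1.3) gives (3.2).

The last statement follows from [7, Theorem 2.1]. That theorem applies to any pairs $(s_k,y_k)$ for which $y_k^Ts_k/\|s_k\|^2$ has a positive lower bound and $\|y_k\|^2/y_k^Ts_k$ has an upper bound. For any fixed fraction less than one, it bounds the cosine between $s_k$ and $B_ks_k$ below by a positive constant for at least that fraction of the first $m$ indices, uniformly in $m$. Here $B_ks_k=-\alpha_ke_k$. □

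The last statement is not enough for a residual line search, which may take negligible steps at all those indices. The next lemma shows that a good angle cannot be lost, apart from a few iterations, unless the iterate moves.

**Lemma 3.2** *Let Assumption A hold. There are constants $c_0,C_0>0$, depending only on $n$ and $\mu$, and numbers $\rho_k>0$ such that:*

(a) $c_0|e_k^Tu_k|\le\rho_k\le C_0\|e_k\|$;

(b) *if $\|s_k\|\le c_0\rho_k$, then $\rho_{k+1}\ge\rho_k-C_0\|s_k\|$;*

(c) *if $\|s_k\|\le c_0\rho_k$ and $|e_k^Tu_k|\le c_0\rho_k$, then $\rho_{k+1}\ge(1+c_0)\rho_k$.*

*Proof* **Definition of $\rho_k$.** For a symmetric positive definite $B$, a vector $g\ne0$ and $t\ge0$, put
$$R(t)=\min\{z^T(B+tI)z:\ g^Tz=1\}=\frac1{g^T(B+tI)^{-1}g}.$$
Let $z_0$ be the minimizer for $t=0$, and let $\Pi$ be the orthogonal projector onto $g^\perp$. Let $T$ be the operator $\Pi B\Pi$ on $g^\perp$, with eigenvalues $\nu_j$, and let $\zeta_j$ be the coordinates of $\zeta=\Pi z_0$ in an orthonormal eigenbasis. For $t>0$ define
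$$F(t)=\frac{R(t)-R(0)}t,\qquad N(t)=\sum_j\frac t{t+\nu_j}.$$
Since $Bz_0$ is parallel to $g$, we have $(z_0+h)^TB(z_0+h)=R(0)+h^TTh$ for $h\perp g$. Minimizing over each coordinate of $h$ gives

$$F(t)=\frac1{\|g\|^2}+\sum_j\frac{\zeta_j^2\nu_j}{\nu_j+t}. \tag{3.3}$$

So $F$ is nonincreasing, $F(2t)\ge F(t)/2$, and $F$ extends to $F(0)=\|z_0\|^2$. With $K=(B+tI)^{-1}$ we have $(T+tI)^{-1}\Pi=K-Kgg^TK/(g^TKg)$, and therefore

$$N(t)=t\operatorname{tr}K-\frac{t\,g^TK^2g}{g^TKg}. \tag{3.4}$$

Put $\Lambda=8/\mu^3$ and
$$\Psi(t)=\ln F(t)+\Lambda\Big(N(t)-\frac1t\Big),\qquad \Theta=N(1)+\sup_{t\ge1}\Psi(t).$$
Let $\Theta_k$ be the value of $\Theta$ for $(B,g)=(B_k,e_k)$, and set $\rho_k=\exp(-\Theta_k/2)$. Since
$$-\Lambda\le\Theta-\ln F(1)\le(\Lambda+1)n,$$
the number $\rho_k$ lies between two constant multiples of $F(1)^{-1/2}$. By (1.2), $z_0=u_k/(e_k^Tu_k)$. Hence $\|e_k\|^{-2}\le F(1)\le F(0)=(e_k^Tu_k)^{-2}$, which proves (a).

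From now on $t\ge1$ and $g=e_k$. Unmarked symbols refer to $(B_k,e_k)$, the mark $\circ$ refers to $(B_{k+1},e_k)$, and the mark $+$ refers to $(B_{k+1},e_{k+1})$.

**The change of the matrix.** Let $w=y_k/(y_k^Ts_k)^{1/2}$. Then $\|w\|^2\le1/\mu$, $(w^Tu_k)^2\ge\mu$, and
$$B_{k+1}=B_k-R(0)gg^T+ww^T.$$
If $g^Tz=1$, then $z^TB_kz\ge R(0)$, and so
$$z^T(B_{k+1}+tI)z\le\Big(1+\frac1{\mu t}\Big)\big(z^TB_kz-R(0)+t\|z\|^2\big).$$
Minimizing over such $z$ yields

$$R^\circ(t)\le\Big(1+\frac1{\mu t}\Big)tF(t). \tag{3.5}$$

Also $T^\circ=T+\bar w\bar w^T$ with $\bar w=\Pi w$. The Sherman–Morrison formula gives

$$N(t)-N^\circ(t)=\frac{t\|(T+tI)^{-1}\bar w\|^2}{1+\bar w^T(T+tI)^{-1}\bar w}\ge0. \tag{3.6}$$

We distinguish two cases.

*Case 1: $F(0)\ge4F(t)/\mu^2$.* Put $h=t(T+tI)^{-1}\zeta$. By (3.3), $\|z_0-h\|^2\le F(t)$. Thus
$$|\bar w^Th|\ge|w^Tz_0|-\|w\|\|z_0-h\|\ge\sqrt{\mu F(0)}-\sqrt{F(t)/\mu}\ge\tfrac12\sqrt{\mu F(0)}.$$
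Since $\|\zeta\|^2\le F(0)$, it follows that $t\|(T+tI)^{-1}\bar w\|\ge\sqrt\mu/2$. The denominator in (3.6) is at most $2/\mu$, so

$$N(t)-N^\circ(t)\ge\frac{\mu^2}{8t}=\frac1{\Lambda\mu t}. \tag{3.7}$$

*Case 2: $F(0)<4F(t)/\mu^2$.* For $\tau\in[t,2t]$ we have $\zeta_j^2\le F(0)\le\Lambda F(\tau)$. Hence
$$-F'(\tau)=\sum_j\frac{\zeta_j^2\nu_j}{(\nu_j+\tau)^2}\le\Lambda F(\tau)N'(\tau).$$
So $\ln F+\Lambda N$ is nondecreasing on $[t,2t]$, and $\Psi(2t)\ge\Psi(t)+\Lambda/(2t)\ge\Psi(t)+1/(\mu t)$.

In both cases,

$$\Psi(t)+\frac1{\mu t}-\Lambda\big(N(t)-N^\circ(t)\big)\le\sup_{\tau\ge1}\Psi(\tau). \tag{3.8}$$

**The change of the residual.** Put $\theta=\|s_k\|\sqrt{2F(1)/\mu}$, so that $\theta\le C\|s_k\|/\rho_k$. Suppose that $\theta\le1/2$. For $K=(B_{k+1}+tI)^{-1}$, inequality (3.5) gives
$$\frac{\|K^{1/2}y_k\|^2}{\|K^{1/2}e_k\|^2}\le\frac{\|s_k\|^2R^\circ(t)}t\le\theta^2.$$
Consequently
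$$F^+(t)\le\frac{R^+(t)}t\le(1-\theta)^{-2}\Big(1+\frac1{\mu t}\Big)F(t)\le\exp\Big(3\theta+\frac1{\mu t}\Big)F(t).$$
The last term of (3.4) is the Rayleigh quotient of $tK$ at $K^{1/2}g$, and $\|tK\|\le1$. The unit vectors along $K^{1/2}e_k$ and $K^{1/2}e_{k+1}$ differ by at most $2\theta$. Hence $N^+(t)\le N^\circ(t)+4\theta$.

Combining these two bounds with (3.8), we obtain
$$\Theta_{k+1}\le\Theta_k+(4\Lambda+7)\theta-\big(N(1)-N^\circ(1)\big).$$
For small $c_0$, this and (3.6) give $\rho_{k+1}\ge\rho_k\exp(-C\|s_k\|/\rho_k)$, which implies (b). Under the hypotheses of (c) with $c_0$ small, Case 1 holds at $t=1$. Then (3.7) gives $\Theta_{k+1}\le\Theta_k-\mu^2/16$, and (c) follows. □

A symmetric matrix cannot approximate a nonsymmetric Jacobian. Nevertheless, while the iterate is almost stationary, the BFGS *direction* cannot stay away from the Newton direction. To show this we pass to a differential equation, in the spirit of Ljung [15], and use a Lyapunov function of Krasovskii's type [16].

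**Lemma 3.3** *Let Assumption A hold. Let $A=\nabla e(\bar x)$ with $\bar x\in\Omega$, let $\|g\|=1$, and put $\bar u=-A^{-1}g/\|A^{-1}g\|$. Let $J_i=[3k_i,T_ik_i]$, where $k_i\to\infty$ and $T_i\to\infty$. Suppose that, uniformly for $k\in J_i$ as $i\to\infty$,*

$$e_k/\|e_k\|\to g,\qquad y_k/\|s_k\|-Au_k\to0. \tag{3.9}$$

*Then there is no $c>0$ such that*

$$g^Tu_k\le-c\quad\text{and}\quad\|u_k-\bar u\|\ge c \tag{3.10}$$

*for all $k\in J_i$, apart from a number of indices that is bounded in $i$.*

*Proof* Suppose that such a $c$ exists. Let $\Pi$ be the orthogonal projector onto $g^\perp$, and put $a^*=-A^{-1}g/(g^TA^{-1}g)$. This is a positive multiple of $\bar u$, and $\Pi Aa^*=0$. For $z\in g^\perp$ define
$$v(z)=\Pi A(a^*+z)=\Pi Az,\qquad \gamma(z)=(a^*+z)^TA(a^*+z).$$
Then

$$\|v(z)\|\ge\mu\|z\|,\qquad \gamma(z)\ge\mu,\qquad \|v(z)\|^2\le\gamma(z)/\mu. \tag{3.11}$$

Where (3.10) holds, let $z_k=u_k/|g^Tu_k|-a^*\in g^\perp$. These vectors are bounded and bounded away from zero. At the remaining indices of $J_i$, let $z_k$ be any one of them.

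**A limit equation.** For $3\le\tau\le T_i$ put
$$z^i(\tau)=z_{\lfloor\tau k_i\rfloor},\qquad X^i(\tau)=\Pi B_{\lfloor\tau k_i\rfloor}/k_i.$$
Multiply (1.3) by $\Pi$ on the left and sum. The vector $B_ku_k$ is parallel to $e_k$, and $\Pi e_k=o(\|e_k\|)$. By (3.2), the subtracted terms therefore contribute $o(k_i)$ on bounded intervals of $\tau$. Using (3.9) for the added terms, we get, locally uniformly in $\tau$,

$$X^i(\tau)=X^i(3)+\int_3^\tau\frac{v(z^i)\,\big(A(a^*+z^i)\big)^T}{\gamma(z^i)}\,d\tau'+o(1). \tag{3.12}$$

The integrands and the matrices $X^i(3)$ are bounded. Along a subsequence, $X^i$ thus converges locally uniformly to a Lipschitz function $X$ on $[3,\infty)$.

Let $W(\tau)$ be the restriction of $X(\tau)$ to $g^\perp$, and let $b(\tau)=-X(\tau)a^*$. The operator $W$ is symmetric and positive semidefinite. Its increments are limits of integrals of $v(z^i)v(z^i)^T/\gamma(z^i)$. So $W$ is nondecreasing, and

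$$c(\tau-3)\le\|W(\tau)\|\le C\tau. \tag{3.13}$$

By (3.2) and (3.9), we also have $\Pi B_ku_k=o(k_i)$ on bounded intervals of $\tau$. Hence $Wz^i\to b$ in $L^2_{\rm loc}$.

**Convergence of the directions.** The range of $W(\tau)$ is nondecreasing, so it equals a fixed subspace $V\ne\{0\}$ for $\tau\ge\tau_0$, for some $\tau_0>3$. Let $\Pi_V$ be the orthogonal projector onto $V$. Inverses and determinants of $W$ will be taken on $V$.

On $[\tau_0,\infty)$ we have $\Pi_Vz^i\to W^{-1}b$ in $L^2_{\rm loc}$. Since $(I-\Pi_V)W=0$, the formula for the increments of $W$ gives $(I-\Pi_V)v(z^i)\to0$ in $L^2_{\rm loc}$.

The linear map $z\mapsto(\Pi_Vz,(I-\Pi_V)v(z))$ is injective on $g^\perp$, because a vector in its kernel satisfies $z^TAz=z^Tv(z)=0$. Therefore $z^i$ converges in $L^2_{\rm loc}$ to a function $z$ that is a fixed linear image of $W^{-1}b$. This function is continuous, bounded and bounded away from zero. It satisfies $Wz=b$ and $v(z)\in V$.

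Write $v=v(z(\tau))$ and $\gamma=\gamma(z(\tau))$. We may now pass to the limit in (3.12). As $(A(a^*+z))^Ta^*=\gamma-v^Tz$, this gives
$$W'=vv^T/\gamma,\qquad b'=W'z-v.$$
So $W$, $b$ and $z$ are continuously differentiable, and differentiating $Wz=b$ yields $Wz'=-v$.

**The contradiction.** Put $E=v^TW^{-1}v=-v^Tz'>0$. We have $v'=\Pi Az'\in V$ and $E\le\|v\|\|z'\|$. Thus (3.11) gives
$$E'=-2z'^TAz'-\frac{E^2}\gamma\le-\frac{2\mu E^2}{\|v\|^2}-\frac{E^2}\gamma\le-(1+2\mu^2)\frac{E^2}\gamma.$$
Since $(\ln\det W)'=E/\gamma$, the function $E\,(\det W)^{1+2\mu^2}$ is nonincreasing.

On the other hand, the eigenvalues of $W$ on $V$ are bounded away from zero for $\tau\ge\tau_0$. So (3.13) gives $\det W\ge c\tau$ and $E\ge\|v\|^2/\|W\|\ge c/\tau$. The same function therefore tends to infinity, a contradiction. □

We can now prove global convergence.

**Theorem 3.1** *Let Assumption A hold. Then (1.1) has a unique solution $x^*$, and the iterates of Algorithm 1 satisfy*
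$$\mu\|x_k-x^*\|\le\|e_k\|\le C(k+1)^{-a}.$$
*The constants $a,C>0$ depend on the problem and on the data in Step 0.*

*Proof* We claim that there is an integer $i\ge2$ such that

$$P_{ik}\le(1-1/i)P_k\quad\text{for all }k\ge i. \tag{3.14}$$

This suffices. Indeed, iterating (3.14) and using $P_m\le QP_k$ for $m\ge k$ gives the bound on $\|e_k\|$. By strong monotonicity, $x_k$ is then a Cauchy sequence, and its limit solves (1.1). Every solution lies in $\Omega$, so strong monotonicity also gives uniqueness and the bound on $\|x_k-x^*\|$.

Suppose that the claim is false. Then for every $i\ge2$ there is $k_i\ge i$ with $P_{ik_i}>(1-1/i)P_{k_i}$. For each $i$, measure $e_k,d_k,s_k,y_k,\rho_k$ in the unit $\sqrt{2P_{k_i}}$, and measure $p_k,P_k$ in the square of this unit. Both (1.7) and Lemma 3.2 are unaffected. In these units $P_{k_i}=1/2$, and $\|e_k\|\le1+o(1)$ for $k\ge k_i$. All $o(1)$ terms below refer to $i\to\infty$ and are uniform in $k$.

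**Part 1: consequences of the line search.** Let $I_i=[k_i,\,ik_i-M-1]$. We show that

$$\|s_k\|=o(1),\qquad\|e_k\|=1+o(1)\qquad(k\in I_i), \tag{3.15}$$

and that, for each fixed $\theta>0$,

$$\sum\big\{\|s_k\|:\ k\in I_i,\ |e_j^Tu_j|\ge\theta\text{ for }k\le j\le k+M\big\}=o(1). \tag{3.16}$$

The argument adapts the backward induction of [3]. Put
$$\tilde p_k=p_k-\sum_{k_i\le j<k}\epsilon_jP_j,\qquad\tilde P_k=\max_{0\le j\le M}\tilde p_{k-j},\qquad\varphi_k=\sigma_k|e_k^Ts_k|+\delta\sigma_k^2\|s_k\|^2.$$
The subtracted sum is $o(1)$. By (1.7), $\tilde p_{k+1}\le\tilde P_k-\varphi_k$ for $k\ge k_i$. So $\tilde P_k$ is nonincreasing. It equals $1/2$ at $k_i$ and $1/2-o(1)$ at $ik_i$. The numbers $\Delta_k=\tilde P_k-\tilde P_{k+M+1}\ge0$ therefore satisfy $\sum_{k\in I_i}\Delta_k=o(1)$.

Given $k\in I_i$, choose $l\in[k+1,k+M+1]$ with $\tilde p_l=\tilde P_{k+M+1}$. Since $|p_{h+1}-p_h|\le2\|s_h\|$,
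$$\varphi_j\le\tilde P_k-\tilde p_{j+1}\le\Delta_k+2\sum_{j<h<l}\|s_h\|\qquad(k\le j<l).$$
We use this for $j=l-1,\dots,k$, which are at most $M+1$ indices. The bound $\varphi_j\ge\delta\sigma_\infty^2\|s_j\|^2$ gives $\|s_j\|=o(1)$ for each in turn. Hence $p_k=p_l+o(1)=1/2+o(1)$, which proves (3.15). If $k$ occurs in (3.16), the bound $\varphi_j\ge\sigma_\infty\theta\|s_j\|$ gives $\|s_k\|\le C(\theta)\Delta_k$ in the same way. This proves (3.16).

**Part 2: the iterate is almost stationary.** By Lemma 3.1, (3.15) and Lemma 3.2(a), there is an index $k'\in[k_i,3k_i)$ with $\rho_{k'}\ge2\bar\rho$, where $\bar\rho>0$ does not depend on $i$. Call $k$ *exceptional* if $|e_k^Tu_k|<c_0\bar\rho$. For $m\in I_i$ with $m\ge k'$, let $q_m$ be the number of exceptional indices in $[k',m)$.

Take $\theta=c_0\bar\rho$ in (3.16). At most $(M+1)q_m+M$ indices of $[k',m)$ are missing from that sum. So (3.15) gives

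$$\sum_{k'\le k<m}\|s_k\|\le(1+q_m)\,o(1). \tag{3.17}$$

Suppose that $\rho_k\ge\bar\rho$ for $k'\le k<m$. For large $i$, Lemma 3.2(b) applies at all these indices, and Lemma 3.2(c) applies at the exceptional ones. Thus
$$\rho_m\ge2\bar\rho-(1+q_m)\,o(1)+c_0\bar\rho\,q_m\ge\bar\rho+\tfrac12c_0\bar\rho\,q_m.$$
By induction this holds for all such $m$. Since $\rho_m\le2C_0$, the number of exceptional indices is bounded independently of $i$. The sum in (3.17) is therefore $o(1)$.

Let $J_i=[3k_i,(i-1)k_i]$. The units $\sqrt{2P_{k_i}}$ are bounded and $\Omega$ is compact. Along a subsequence of $i$, we thus have $x_k\to\bar x\in\Omega$ and $e_k/\|e_k\|\to g$, uniformly for $k\in J_i$. By continuity of $\nabla e$, condition (3.9) holds with $A=\nabla e(\bar x)$.

**Part 3: the directions avoid the Newton direction.** Take $k\in J_i$ such that neither $k$ nor $k-1$ is exceptional. Then $g^Tu_k\le-c_0\bar\rho/2$ for large $i$. The secant equation gives $u_{k-1}^TB_ku_{k-1}=\gamma_{k-1}\le1$. By the Cauchy–Schwarz inequality,

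$$\|e_k\|\|d_k\|\ge e_k^TB_k^{-1}e_k\ge(e_k^Tu_{k-1})^2\ge(c_0\bar\rho)^2-o(1). \tag{3.18}$$

As $\|s_k\|=o(1)$, we have $\alpha_k<1$, so the trial step $s_k/r$ was rejected. Since $P_k\ge p_k$, this implies
$$p(x_k+s_k/r)-p_k>-\sigma_k|e_k^Ts_k|/r-O(\|s_k\|^2).$$
Dividing by $\|s_k\|/r$ gives $g^TAu_k\ge-\sigma_\infty-o(1)$. Also $u_k^TAu_k=\gamma_k+o(1)$ and $\sigma_\infty\le\gamma_k/3$. Therefore

$$g^TAu_k+u_k^TAu_k\ge\tfrac23\mu-o(1). \tag{3.19}$$

For $\bar u=-A^{-1}g/\|A^{-1}g\|$, however,
$$g^TA\bar u+\bar u^TA\bar u=-\|A\bar u\|+\bar u^TA\bar u\le0.$$
Hence $\|u_k-\bar u\|\ge c$ for large $i$. So (3.10) holds on $J_i$ apart from a bounded number of indices. This contradicts Lemma 3.3 and proves (3.14). □

**Corollary 3.1** *Let Assumption A hold, and let $\nabla e$ be symmetric on $\Omega_1$. If (1.7) is replaced by (1.4) in Algorithm 1, then $x_k\to x^*$.*

*Proof* By (1.4), $p_k$ converges and $\sum\|s_k\|^2<\infty$. On $\Omega_1$ we have $e=\nabla f$ for some $f$, and
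$$f(x_{k+1})\le f(x_k)-|e_k^Ts_k|+\tfrac12\|s_k\|^2.$$
Since $f$ is bounded on $\Omega$, it follows that $\sum|e_k^Ts_k|<\infty$.

Suppose that $\lim p_k>0$. Then (3.15) and (3.16) hold with $k_i=i$ and $M=0$, and Part 2 applies unchanged. In Part 3, (3.18) gives $\alpha_k=O(\|s_k\|)$. Rejection by (1.4) then gives $g^TAu_k\ge-o(1)$. So (3.19) holds, and Lemma 3.3 is again contradicted. □

Once global convergence is known, the local theory follows from the methods of [7, 17].

**Theorem 3.2** *Let Assumption A hold, and suppose that $J=\nabla e(x^*)$ is symmetric. Then Algorithm 1 satisfies $\|x_k-x^*\|^{1/k}\to0$.*

*If in addition $\|\nabla e(x)-J\|=O(\|x-x^*\|^q)$ as $x\to x^*$ for some $q>0$, then $\alpha_k=1$ for all large $k$, and*
$$\frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to0,\qquad\frac{\|(\nabla e(x_k)-B_k)d_k\|}{\|e_k\|}\to0.$$

*Proof* Put $\xi_k=\|(B_k-J)u_k\|$ and $\eta_k=\|y_k-Js_k\|/\|s_k\|$. By Theorem 3.1, $\eta_k\to0$. Let
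$$\hat B_k=J^{-1/2}B_kJ^{-1/2},\qquad\hat u=\frac{J^{1/2}s_k}{\|J^{1/2}s_k\|},\qquad\hat y=\frac{J^{-1/2}y_k}{\|J^{1/2}s_k\|}.$$
For a vector $z$ with $\beta=z^T\hat u>0$, define
$$D(z)=\frac{\|z-\beta\hat u\|^2}\beta+\beta-1-\ln\beta.$$
Then $\frac14\min\{1,\|z-\hat u\|^2\}\le D(z)\le\|z-\hat u\|^2/\beta$. The lower bound follows by treating $\beta\le2$ and $\beta>2$ separately.

Let $\psi(B)=\operatorname{tr}B-\ln\det B-n\ge0$. The trace and determinant of (1.3) give
$$\psi(\hat B_{k+1})=\psi(\hat B_k)+D(\hat y)-D(\hat B_k\hat u).$$
Summing, we obtain

$$\sum_{k<m}\min\{1,\xi_k^2\}\le C+C\sum_{k<m}\eta_k^2=o(m). \tag{3.20}$$

Consider any subsequence on which $\xi_k\to0$. There $e_k=-Jd_k+o(\|d_k\|)$, so $\|d_k\|=O(\|e_k\|)$ and $e(x_k+d_k)=o(\|e_k\|)$. Moreover,
$$\|e_k\|/\|d_k\|\ge\gamma_k-o(1)\ge3\sigma_\infty-o(1).$$
The two terms subtracted in (1.7) at $\alpha=1$ thus total at most $(\frac13+\frac19+o(1))\|e_k\|^2$. Since $\frac49<\frac12$, along this subsequence $\alpha_k=1$ eventually and $p_{k+1}/p_k\to0$.

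Fix $\theta\in(0,1)$. By (3.20) and the previous paragraph, the indices with $p_{k+1}>\theta p_k$ have density zero. A block $k,\dots,k+M$ containing none of them gives $P_{k+M+1}\le\theta P_k$. Together with (3.1), this yields $\limsup P_k^{1/k}\le\theta^{1/(M+1)}$. Letting $\theta\to0$ proves the first assertion.

Under the Hölder condition, the first assertion gives $\sum\eta_k^2<\infty$. Then (3.20) gives $\xi_k\to0$ along the whole sequence, and the remaining assertions follow. □

## 4 An example

In place of numerical experiments, we analyze one family of runs. Like Powell's examples [18], it has two variables. The direction rotates slowly and remains nearly tangent to the level curve of $p$.

**Theorem 4.1** *Let $M=0$ and $\sigma_0\le1/3$, and fix the other line search parameters. Put $\omega=4\sqrt{2Q}$ and*
$$e(x)=Ax,\quad A=\begin{pmatrix}1&-\omega\\\omega&1\end{pmatrix},\quad x_0=\begin{pmatrix}0\\1\end{pmatrix},\quad B_0=\begin{pmatrix}1&\omega\\\omega&\omega^2+b_0\end{pmatrix}.$$
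*If $b_0$ is sufficiently large, the following statements hold.*

(a) *Algorithm 1 satisfies $\|e_k\|\ge c(k+1)^{-2\omega\sigma_0}$, and the inequality in (1.6) fails at every iteration.*

(b) *If (1.7) is replaced by (1.4), then $\inf_k\|e_k\|>0$.*

*Proof* Here $\gamma_k=1$, so $\sigma_k=\sigma_0$. For a trial step $s=\alpha d_k$, both tests have the form

$$p(x_k+s)\le(1+\epsilon_k)p_k-\sigma|e_k^Ts|-\theta_k\|s\|^2. \tag{4.1}$$

In (a), $\sigma=\sigma_0$ and $\theta_k=\delta\sigma_0^2$. In (b), $\sigma=0$ and $\theta_k=\delta_1+\delta_2\|e_k\|^2/\|d_k\|^2$.

The matrix $A$ is the same in every positively oriented orthonormal frame. We show by induction that, in some such frame,
$$x_k=h_k\begin{pmatrix}-\chi_k\\1\end{pmatrix},\qquad B_k=\begin{pmatrix}1&\omega\\\omega&\omega^2+b_k\end{pmatrix},\qquad h_k>0,$$
where

$$b_k\ge b_0+k,\qquad1+\chi_k^2\le2\prod_{j<k}(1+\epsilon_j),\qquad\chi_k\le\sigma+\frac{C_2}{b_0+k}. \tag{4.2}$$

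The constant $C_2$ is chosen below, and the other constants in the induction do not depend on $C_2$, $b_0$ or $k$. For $k=0$, take $h_0=1$ and $\chi_0=0$.

**The direction.** By (4.2), $|\chi_k|\le\omega/4$. Solving (1.2) gives

$$d_k=h_k\Big(\omega+\chi_k+\frac{\omega(1+\omega^2)}{b_k},\ -\frac{1+\omega^2}{b_k}\Big)^T. \tag{4.3}$$

In particular, $\theta_k$ is bounded. We have $u_k=(\cos\vartheta,-\sin\vartheta)^T$ with
$$\vartheta=\frac\kappa{b_k}+O(b_k^{-2}),\qquad\kappa=\frac{1+\omega^2}{\omega+\chi_k}\in[0.8\,\omega,\,1.4\,\omega].$$
Rotate the frame so that $u_k$ is its first vector. Then $x_k=h_{k+1}(-\chi',1)^T$, where

$$h_{k+1}=h_k(\cos\vartheta-\chi_k\sin\vartheta),\qquad\chi'=\tan(\arctan\chi_k+\vartheta). \tag{4.4}$$

Hence $\chi_k<\chi'\le\chi_k+C_1/b_k$. For large $b_0$, we have $h_{k+1}>0$ and $\chi'\le1$.

**The matrix.** Since $B_{k+1}u_k=Au_k$, the matrix $B_{k+1}$ has the required form in the new frame, with
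$$b_{k+1}=\det B_{k+1}=\frac{b_k}{u_k^TB_ku_k}=b_k+\kappa(2\omega-\kappa)+O(b_k^{-1})\ge b_k+1.$$

**The step.** A step $\ell h_{k+1}u_k$ replaces $\chi'$ by $\chi'-\ell$. By (4.1), $1+\chi_{k+1}^2\le(1+\epsilon_k)(1+\chi'^2)$. As $|\chi'|\le\max\{|\chi_k|,1\}$, the second inequality in (4.2) is preserved.

Test (4.1) is passed whenever
$$(1+\omega^2)(\chi'-\ell/2)\ge\sigma(\omega+\chi')+\theta_k\ell,$$
and hence whenever $(\frac12+\theta_k)\ell\le\chi'-\sigma$. By (4.3), the first trial has $\ell\ge1$. The accepted step therefore has $\ell\ge c_2\max\{\chi'-\sigma,0\}$ for a constant $c_2\in(0,1)$. Choose $C_2=2C_1/c_2$. For $b_0\ge2/c_2$,
$$\chi_{k+1}-\sigma\le(1-c_2)\frac{C_1+C_2}{b_0+k}\le\frac{C_2}{b_0+k+1}.$$
This completes the induction.

By (4.2), (4.4) and the bound $0<\vartheta\le2\omega/(b_0+k)$,
$$\ln\frac{h_{k+1}}{h_k}\ge-\frac{2\omega\sigma}{b_0+k}-\frac C{(b_0+k)^2}.$$
Summation gives $\|e_k\|\ge h_k\ge c(k+1)^{-2\omega\sigma}$. This proves both lower bounds.

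Finally, $A$ is a multiple of a rotation, so (4.2) and (4.3) give
$$\frac{\|(A-B_k)d_k\|}{\|e_k\|}=\frac{\|x_k+d_k\|}{\|x_k\|}\ge\frac\omega{\sqrt{2Q}}=4.$$
Thus (1.6) fails for every $k$. □

## 5 Conclusion

Under Assumption A, the ordinary BFGS method with rule (1.7) converges globally, without a symmetric Jacobian and without a hypothesis on the accuracy of $B_k$. Symmetry matters for the speed: at the solution it gives superlinear convergence, while in its absence the rate can be a power of $k$, at least for $M=0$. Theorem 4.1 also shows the value of the first-order term $\alpha\sigma e_k^Td_k$ from [1], since the quadratic terms of (1.4) do not prevent failure on nonsymmetric equations.

The proof gives no explicit value for the exponent $a$, and we do not know whether $\delta=0$ is admissible. The order $1+q$ in [1, Theorem 3.2] rests on a further hypothesis about $B_k$ and is not claimed here.
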